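# STATIONARY POLICIES IN UNCOUNTABLE STATE DYNAMIC PROGRAMMING: BOUNDS ON THE SMALLEST COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $M=(X,A(\cdot),p,r)$ be a Markov decision model in which (i) the state space $X$ is an arbitrary set; (ii) the action sets $A(x)$ are nonempty; (iii) every transition law $p(\cdot|x,a)$ has countable support; (iv) $-\infty\le r(x,a)<\infty$. Policies may randomize only with countably supported laws. From a given initial state a policy then involves countably many states and actions, so no measurability is required. The set $S$ of stationary policies consists of all functions $\phi$ with $\phi(x)\in A(x)$. Throughout we assume the general convergence condition.

**CONDITION 1.1.** $u^\pi(x)=E^\pi_x\sum_{i\ge0}r^+(x_i,a_i)<\infty$ for every state $x$ and policy $\pi$.

Put
$$w^\pi(x)=E^\pi_x\sum_{i\ge0}r(x_i,a_i),\qquad v=\sup_\pi w^\pi,\qquad s=\sup_{\phi\in S}w^\phi,$$
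and let $Z$ be the set of states at which the last supremum is attained. For a Markov time $\tau$ write
$$w^\pi(x,\tau,f)=E^\pi_x\Big[\sum_{i<\tau}r(x_i,a_i)+f(x_\tau)\Big].$$
Terms containing $x_\tau$ are zero when $\tau=\infty$. Let $P^af(x)=\sum_zp(z|x,a)f(z)$. The class $L(s,Z)$ consists of the functions $l:X\to[0,\infty)$ with all $P^al$ finite such that, outside $Z$, we have $l>0$, $l\ge s$ and $l\ge P^al$ for all $a$.

**THEOREM FS** (Fainberg and Sonin [6, theorem 2.1, lemmas 3.4 and 4.3]). *Let $X$ be countable.*

*(a) For every $\varepsilon>0$ and $l\in L(s,Z)$, some $\phi\in S$ satisfies $w^\phi\ge s-\varepsilon l$.*

*(b) For every $\phi\in S$ and Markov time $\tau$, we have $E^\phi_xs^+(x_\tau)<\infty$ and $w^\phi(x,\tau,s)\le s(x)$.*

Part (a) extends theorems of Ornstein [11] and van der Wal [13]; for later work see [5, 7]. Countability cannot simply be dropped. Ornstein [11] gave an uncountable goal problem with no uniformly nearly optimal stationary policy, and Blackwell and Ramakrishnan [3] gave a Borel one. Uniform results for general $X$ use additional structure, such as deterministic transitions with $r\ge0$ [2] or dominated transition laws [12].

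The counterexamples known to us have at least continuum many states. We ask how many states are really needed. It turns out that countability is not always the limit: for $\aleph_1$ states, both theorem FS(a) and Ornstein's theorem are independent of the axioms ZFC of set theory.

## 2. Results

Let $\kappa^*$ be the least cardinality of $X$ in a model for which assertion FS(a) fails.

We compare $\kappa^*$ with standard cardinals [4]. The dominating number $\mathfrak d$ is the least size of a family in $\mathbb N^{\mathbb N}$ containing a majorant of every sequence. The least size of a nonmeager subset of $\mathbb N^{\mathbb N}$ is $\operatorname{non}(\mathcal M)$. The cofinality of the meager ideal is $\operatorname{cof}(\mathcal M)=\max\{\mathfrak d,\operatorname{non}(\mathcal M)\}$. With $\mathfrak c=2^{\aleph_0}$,
$$\aleph_1\le\mathfrak d\le\operatorname{cof}(\mathcal M)\le\mathfrak c,$$
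and each inequality can be strict. All consistency statements presuppose the consistency of ZFC.

**THEOREM 2.1.** *If $|X|<\mathfrak d$, then for every $\varepsilon>0$ and $l\in L(s,Z)$ some $\phi\in S$ satisfies $w^\phi\ge s-\varepsilon l$.*

The next theorem limits any further extension. A *random stationary policy* is a family of random actions $\Phi(x)$, $x\in X$, on one probability space, with arbitrary dependence.

**THEOREM 2.2.** *Let $\operatorname{cof}(\mathcal M)\le\kappa<\aleph_\omega$, or let $\kappa=\mathfrak c$. There are two models with $\kappa$ states and countable action sets, in which every trajectory is absorbed in finitely many steps, with the following properties.*

*(a) The first is deterministic, $-1\le r\le0$ and $s=v=0$. For every random stationary policy $\Phi$ and every $C>0$,*
$$\sup_xP\{w^\Phi(x)\le-C\}=1.$$

*(b) In the second, $r\ge0$, $w^\pi$ is the probability of reaching a goal, and $s=v=1$. For every random stationary policy, $\inf_xE\,w^\Phi(x)=0$.*

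No nonabsorbing state is visited twice in these models. Hence the theorem also covers randomized stationary policies, which correspond to independent $\Phi(x)$.

**COROLLARY 2.3.** *Always $\mathfrak d\le\kappa^*\le\mathfrak c$. If $\operatorname{cof}(\mathcal M)<\aleph_\omega$, then*
$$\mathfrak d\le\kappa^*\le\operatorname{cof}(\mathcal M).\tag{2.1}$$
*In particular, $\kappa^*=\mathfrak d$ if $\mathfrak d=\mathfrak c$ or if $\operatorname{non}(\mathcal M)\le\mathfrak d<\aleph_\omega$.*

For the upper bounds take $l=1$ in theorem 2.2.

**COROLLARY 2.4.** *For models with $\aleph_1$ states, each of the following is independent of ZFC, even if $\mathfrak c>\aleph_1$ is assumed:*

*(a) assertion FS(a);*

*(b) Ornstein's assertion that, if $r\ge0$, then for every $\varepsilon>0$ some $\phi\in S$ has $w^\phi\ge(1-\varepsilon)v$.*

**PROOF.** Let $r\ge0$. Ornstein's theorem, applied to countable submodels, gives $s=v$. Lemma 3.1 below, with $\tau=1$, gives $s\ge P^as$, and clearly $\{s=0\}\subseteq Z$. Thus $v\in L(s,Z)$, and (a) implies (b). Both hold if $\mathfrak d>\aleph_1$, as under Martin's axiom with $\mathfrak c>\aleph_1$. Both fail if $\operatorname{cof}(\mathcal M)=\aleph_1<\mathfrak c$, as in the Sacks model [4]. □

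Neither inequality in (2.1) can be replaced by an equality in ZFC.

**THEOREM 2.5.** *Each of the following is consistent with ZFC:*

*(a) $\aleph_1=\mathfrak d=\kappa^*<\operatorname{cof}(\mathcal M)=\aleph_2$;*

*(b) $\aleph_1=\mathfrak d<\kappa^*=\operatorname{cof}(\mathcal M)=\aleph_2$.*

We do not obtain a formula for $\kappa^*$ in terms of known cardinals. Theorem 2.1 is proved in section 4, theorems 2.2 and 2.5(a) in section 5, and theorem 2.5(b) in section 6. The proofs of theorems 2.1 and 2.2 use no forcing.

## 3. Preliminary results

A set of states is *closed* if no available action can lead out of it. A *submodel* $(Y,B)$ consists of $Y\subseteq X$ and nonempty sets $B(y)\subseteq A(y)$ under which $Y$ is closed. It is *countable* if $Y$ and all $B(y)$ are countable. It is *exact* if its stationary value is $s|_Y$, and it is a *restriction* if $Y=X$. Objects belonging to a restriction carry its index. Put
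$$m(x)=\inf_{\phi\in S}u^\phi(x),\qquad\tau_G=\min\{i\ge0:x_i\in G\}.$$
Passing to a restriction can only decrease $s$ and increase $m$.

**LEMMA 3.1.** *Every countable set of state–action pairs lies in an exact countable submodel. Consequently $s<\infty$, and FS(b) holds for every $X$.*

**PROOF.** With each pair add its possible successors. With each state $x$ add all pairs that can occur from $x$ under a sequence of stationary policies whose rewards at $x$ tend to $s(x)$. Repeat countably many times. For FS(b), start with the pairs that can occur from $x$ under $\phi$. □

Call a pair $(M,l)$ *regular* if $s$ and $l$ are finite, $l\ge P^al$ everywhere, and at each $x$ one of the following holds:

- $l(x)>0$ and $l(x)\ge s(x)$;
- $l(x)=0$ and $A(x)$ is a singleton.

In this case $E^\pi_xl(x_\tau)\le l(x)$. The set $\{l=0\}$ is closed and uncontrolled, so FS(a) applies with $l$ in every countable submodel. A restriction with finite stationary value again forms a regular pair with $l$.

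**LEMMA 3.2** (cp. [6, lemma 4.4]). *Let $l\in L(s,Z)$. There is an exact submodel on $X_0=\{s>-\infty\}$ which forms a regular pair with $l\cdot1_{X\setminus Z}$.*

**PROOF.** For $z\in Z_0=Z\cap X_0$ choose $\phi_z\in S$ with $w^{\phi_z}(z)=s(z)$. Let $R_z$ be the set of states reachable from $z$ under $\phi_z$. For all $n$,
$$s(z)=w^{\phi_z}(z,n,w^{\phi_z})\le w^{\phi_z}(z,n,s)\le s(z).$$
Hence $w^{\phi_z}=s>-\infty$ on $R_z$, and $R_z\subseteq Z_0$.

Well-order $Z_0$ and put $\psi(x)=\phi_z(x)$, where $z$ is first with $x\in R_z$. Then $Z_0$ is closed under $\psi$. From $R_z$, the policy $\psi$ follows $\phi_z$ until it enters an earlier set $R_{z'}$. Transfinite induction gives $w^\psi=s$ on $Z_0$.

On $Z_0$ retain only $\psi$, and on $X_0\setminus Z_0$ retain the actions that do not lead out of $X_0$. If $w^\phi(x)>-\infty$, then $\phi$ stays in $X_0$ from $x$, and replacing it by $\psi$ on $Z_0$ does not decrease its reward. So the submodel is exact. Regularity is immediate. □

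It therefore suffices to prove FS(a) for regular pairs. In the next two lemmas $(M,l)$ is regular.

**LEMMA 3.3.** *Let $M'$ be a restriction, and let $\psi\in S$ satisfy $\psi(y)\in A'(y)$ for $y\notin G$. Then*
$$s'(x)\ge w^\psi(x)-E^\psi_x(s-s')(x_{\tau_G}).$$

**PROOF.** Applying FS(b) in $M'$ to a policy equal to $\psi$ outside $G$ gives $s'(x)\ge w^\psi(x,\tau_G,s')$. Also $w^\psi(x)\le w^\psi(x,\tau_G,s)$. □

**LEMMA 3.4.** *Let $M_k$ be decreasing restrictions with $s_k\downarrow s_\infty>-\infty$. Let $\phi$ be a stationary policy of all of them, and let $Y$ be closed. Suppose that for each $x\in Y$ the set $A_k(x)$ is eventually a singleton and $\lim m_k(x)\ge s_\infty(x)$. Then $w^\phi=s_\infty$ on $Y$.*

**PROOF.** For $x\in Y$ and large $k$ we have $s_k(x)\le w^\phi(x,1,s_k)$. By monotone convergence the same holds for $s_\infty$. Moreover $s_\infty\le u^\phi$ on $Y$. Thus
$$s_\infty(x)\le w^\phi(x,n,s_\infty)\le w^\phi(x,n,u^\phi)\to w^\phi(x)$$
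by condition 1.1. Conversely, $w^\phi\le s_k$ for all $k$. □

## 4. The proof of theorem 2.1

The following lemma holds for state spaces of any size.

**LEMMA 4.1.** *Let $(M,l)$ be regular and $\delta>0$. There are restrictions $M^j$, $j\in\mathbb N$, with countable action sets, such that $s^j\ge s-\delta l$ and, for every $x$,*

*(a) $A^j(x)$ is a singleton for all large $j$;*

*(b) $s^j(x)\to s(x)$;*

*(c) $\liminf_jm^j(x)\ge s(x)$.*

**PROOF.** We define the action sets by transfinite recursion on a growing set $W$. It will be closed in every $M^j$, and all the assertions will hold on it. Later choices then do not affect $s^j$ or $m^j$ on $W$. Start with $W=\{l=0\}$, and take unions at limit stages.

If $W\ne X$, choose an exact countable submodel $(Y,B)$ with $U=Y\setminus W\ne\emptyset$. For $n\ge1$ put $\delta_n=2^{-n}\delta$. By FS(a) the submodel has stationary policies $\psi_n$ with $w^{\psi_n}\ge s-\delta_nl$ on $Y$. Let $\tau=\tau_W$, and take finite sets $C_n\uparrow U$.

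By monotone convergence there is a finite $F_n$, with $C_n\subseteq F_n\subseteq U$, whose exit time $\rho_n$ satisfies
$$E^{\psi_n}_x\Big[\sum_{i<\rho_n}r^+(x_i,a_i)+s^+(x_\tau)1_{\{\rho_n=\tau\}}\Big]\ge s(x)-2\delta_nl(x),\qquad x\in C_n.\tag{4.1}$$
Choose $j_1<j_2<\dots$ so that for $j\ge j_n$ and $x\in F_n$,
$$E^{\psi_n}_x(s-s^j)(x_\tau)\le\delta_nl(x),\qquad E^{\psi_n}_x(s^+-m^j)^+(x_\tau)\le\delta_nl(x).\tag{4.2}$$
This is possible by (b) and (c) on $W$, since the integrands are dominated by $\delta l(x_\tau)$ and $s^+(x_\tau)$.

For $j_n\le j<j_{n+1}$ put $A^j=\{\psi_n\}$ on $F_n$ and $A^j=B$ on $U\setminus F_n$. For $j<j_1$ use the same definition with $n=0$ and $F_0=\emptyset$. Then $W\cup U$ is closed in every $M^j$.

Let $j_n\le j<j_{n+1}$. Lemma 3.3 with $G=W$, together with (4.2), gives
$$s^j\ge s-2\delta_nl\ge s-\delta l\quad\text{on }F_n.$$
Every policy of $M^j$ equals $\psi_n$ on $F_n$, so (4.1) and (4.2) give $m^j\ge s-3\delta_nl$ on $C_n$. This proves (a)–(c) on $U$.

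Finally, for any $j$ and the corresponding $n\ge0$, apply lemma 3.3 to $\psi_k$ and $G=W\cup F_n$. It gives $s^j\ge s-\delta_kl-\delta l$ on $U$. Let $k\to\infty$, and replace $W$ by $W\cup U$. □

**THE PROOF OF THEOREM 2.1.** Assume that $(M,l)$ is regular. Define restrictions $M_\sigma$ for finite sequences $\sigma$ of natural numbers as follows. Put $M_\emptyset=M$, and obtain $M_{\sigma j}$, $j\in\mathbb N$, by applying lemma 4.1 to $M_\sigma$ with $\delta=2^{-|\sigma|-1}\varepsilon$. Then $s_\sigma\ge s-\varepsilon l$ for all $\sigma$.

For each $x$ and $\sigma$ there is $h_x(\sigma)$ such that, for $j\ge h_x(\sigma)$,
$$|A_{\sigma j}(x)|=1,\qquad m_{\sigma j}(x)\ge s_\sigma(x)-2^{-|\sigma|}.$$

We select a branch by an argument familiar from Hurewicz's theory of the Menger property [9]. The sequences $g\in\mathbb N^{\mathbb N}$ satisfying $g(k)<h_x(g|k)$ for all large $k$ form a countable union of compact sets. Every compact subset of $\mathbb N^{\mathbb N}$ has a majorant. Since $|X|\cdot\aleph_0<\mathfrak d$, these sets, taken over all $x$, do not cover $\mathbb N^{\mathbb N}$.

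Take $g$ outside their union. For every $x$ we have $g(k)\ge h_x(g|k)$ infinitely often. The restrictions $M_{g|k}$ therefore determine a unique $\phi\in S$ and satisfy lemma 3.4 with $Y=X$. Hence $w^\phi=\lim s_{g|k}\ge s-\varepsilon l$. □

## 5. Deterministic models. The proofs of theorems 2.2 and 2.5(a)

As in Ornstein's example, each new state is attached to a sequence of earlier states. The difficulty is that only $\kappa$ sequences may be used. We select them with two standard facts, proved here for completeness. The final diagonal argument is in the spirit of Kurepa's proof that the tree of well-ordered sets of rationals is not special.

**LEMMA 5.1.** *Let $\kappa=\mathfrak c$ or $\kappa=\aleph_n$. A set of size $\kappa$ has a family $\mathcal N$ of at most $\kappa$ nonempty countable subsets such that, for any countably many finitary operations on the set, some $N\in\mathcal N$ is closed under them.*

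**PROOF.** For $\mathfrak c$ take all nonempty countable subsets, and for $\aleph_0$ take the set itself. For $\omega_{n+1}$ take the union of the families for all ordinals of cardinality $\aleph_n$. One of these ordinals is closed under the given operations. □

**LEMMA 5.2** (cp. [8]). *Let $R_i$, $i\in I$, be countably many nonempty countable partially ordered sets. Some subset of $\prod R_i$ of size at most $\operatorname{cof}(\mathcal M)$ meets every product $\prod D_i$ of cofinal, upward closed sets $D_i\subseteq R_i$.*

**PROOF.** Fix a starting point in each $R_i$, and enumerate the upper bounds of each element, allowing repetitions. A point of $\mathbb N^{I\times\mathbb N}$ then codes a nondecreasing sequence $y_i(0),y_i(1),\dots$ in every $R_i$. The codes whose $i$-th sequence enters $D_i$ form a dense open set. Hence a fixed nonmeager set of size $\operatorname{non}(\mathcal M)$ contains a code for which this happens for all $i$. A fixed dominating family of size at most $\mathfrak d$ contains a majorant $d\in\mathbb N^I$ of the entrance times. Take all the resulting points $(y_i(d(i)))_{i\in I}$. □

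**THE PROOF OF THEOREM 2.2.** The states of the first model are the ordinals below $\kappa$. State $0$ is absorbing, with reward zero. At $x>0$, action $n=0,1,\dots$ costs $2^{-n}$ and leads to a state $x[n]<x$, specified below. Rewards are minus costs.

Every path reaches $0$. The path using actions $n,n+1,\dots$ is generated by a stationary policy and costs at most $2^{1-n}$. Thus $s=v=0$.

*The transitions.* Write $y\preceq_kx$ if every path from $x$ that uses only actions $\ge k$ visits $y$. This is a partial order contained in the order of ordinals. For $\sigma=(y_0,\dots,y_{k-1})$ put
$$K_\sigma=\{x:y_i\preceq_ix\text{ for all }i<k\}.$$
Call $\sigma$ *admissible* if $y_i\in K_{\sigma|i}$ for all $i<k$. A nonempty admissible $\sigma$ has its last entry in $K_\sigma$.

Take $\mathcal N$ from lemma 5.1. Since $\kappa$ has uncountable cofinality, we can reserve pairwise disjoint sets of $\kappa$ states, one for each $N\in\mathcal N$, lying above $\sup N$.

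Define the transitions by recursion on $x$. When the first state reserved for $N$ is reached, the orders $\preceq_k$ on $N$ are already determined. Apply lemma 5.2 to the ordered sets $(K_\sigma\cap N,\preceq_{|\sigma|})$, indexed by the admissible $\sigma$ with entries in $N$. Each point $g$ that it provides determines a sequence
$$y_k=g(y_0,\dots,y_{k-1}),\qquad k=0,1,\dots$$
Assign to $g$ its own reserved state $x$, and put $x[n]=y_n$. At all unassigned states put $x[n]=0$. Since $y_i\preceq_iy_n$ for $n\ge i$, the state assigned to $g$ satisfies
$$x\in K_{(y_0,\dots,y_k)}\quad\text{and}\quad x\ne y_k\qquad\text{for every }k.\tag{5.1}$$

*Good sequences.* Fix a random stationary policy $\Phi$. Let $c(x,y)$ be the cost of its path from $x$ until it reaches $y$, or the whole cost if it misses $y$. Suppose, contrary to (a), that
$$P\{c(x,0)\ge C\}\le\eta_{-1}<1\qquad\text{for all }x.$$
Choose $\eta_{-1}<\eta_0<\eta_1<\dots$ with supremum less than 1. Call an admissible $\sigma$ *good* if, for every $i<|\sigma|$,
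$$P\{c(x,y_i)\ge2^{-i}\}\le\eta_i\qquad\text{for all }x\in K_{\sigma|(i+1)}.$$

We shall use the following observation.

(∗) If $z\le y\preceq_kx$ and $c(x,z)<2^{1-k}$, then the path from $x$ visits $y$, and $c(x,y)\le c(x,z)$.

Indeed, this path uses only actions $\ge k$ at states above $z$. If we replace all its later actions by $k$, it must visit $y$. Since states decrease, it does so before the replacement has any effect.

*Claim.* If $\sigma$ is good and has length $k$, then $D_\sigma=\{y\in K_\sigma:\sigma y\text{ is good}\}$ is upward closed and cofinal in $(K_\sigma,\preceq_k)$.

Let $y\in D_\sigma$ and $y\preceq_ky'\in K_\sigma$. Then $K_{\sigma y'}\subseteq K_{\sigma y}$. For $x\in K_{\sigma y'}$, observation (∗) shows that $c(x,y)<2^{-k}$ implies $c(x,y')<2^{-k}$. So $y'\in D_\sigma$.

Suppose that no element of $D_\sigma$ lies above some $z_0\in K_\sigma$. We can then choose $z_0\preceq_kz_1\preceq_k\cdots$ in $K_\sigma$ so that each event
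$$\Gamma_i=\{c(z_{i+1},z_i)\ge2^{-k}\}$$
has probability greater than $\eta_k$. Fix $n$. Let $\Gamma$ be the event $\{c(z_n,y_{k-1})<2^{1-k}\}$ if $k\ge1$, and $\{c(z_n,0)<C\}$ if $k=0$. Then $P(\Gamma)\ge1-\eta_{k-1}$.

On $\Gamma$ the path from $z_n$ visits $z_{n-1},\dots,z_0$. This follows from (∗) if $k\ge1$, and from the definition of $\preceq_0$ if $k=0$. The costs of these segments add, so at most $\max\{2,C\}$ of the events $\Gamma_0,\dots,\Gamma_{n-1}$ occur. Therefore
$$n(\eta_k-\eta_{k-1})\le\sum_{i<n}P(\Gamma_i\cap\Gamma)\le\max\{2,C\}.$$
This is false for large $n$, and the claim follows.

*The contradiction.* For every good $\sigma$ and $y\in K_\sigma$ select an element of $D_\sigma$ above $y$. Some $N\in\mathcal N$ is closed under these selections. For good $\sigma$ with entries in $N$, the set $D_\sigma\cap N$ is then cofinal and upward closed in $K_\sigma\cap N$. For the other admissible $\sigma$ put $D_\sigma=K_\sigma$.

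One of the points $g$ used for $N$ has $g(\sigma)\in D_\sigma$ for all $\sigma$. The empty sequence is good, so all initial segments of the sequence determined by $g$ are good. By (5.1), the state $x$ assigned to $g$ satisfies
$$P\{\Phi(x)\le k\}\le P\{c(x,y_k)\ge2^{-k}\}\le\eta_k$$
for every $k$. The left side tends to 1. This contradiction proves (a).

For (b), add an absorbing state $\partial$. Let action $n$ at $x>0$ lead to $x[n]$ with probability $\exp(-2^{-n})$, and otherwise to $\partial$. The goal $0$ pays 1 and leads to $\partial$, and all other rewards vanish. The reward of a stationary policy is the exponential of its reward in the first model, so (b) follows from (a). □

**THE PROOF OF THEOREM 2.5(a).** Assume the continuum hypothesis, and take the model of theorem 2.2(a) with $\kappa=\aleph_1$. Force with the measure algebra of $2^{\omega_2}$. Cardinals are preserved, and in the extension $\mathfrak d=\aleph_1$ and $\operatorname{non}(\mathcal M)=\mathfrak c=\aleph_2$ [4]. The model still has $s=0$.

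Suppose that a set of positive measure forces a stationary policy $\dot\phi$ to satisfy $w^{\dot\phi}\ge-1$. The Boolean values of the statements $\dot\phi(x)=n$ define a random stationary policy $\Phi$ on this set, with normalized measure. For each $x$ we have $w^\Phi(x)\ge-1$ almost surely. This contradicts theorem 2.2(a) with $C=2$. □

## 6. The proof of theorem 2.5(b)

We add a uniformly nearly optimal policy by a forcing under which every new sequence of integers has an old majorant. The conditions are laws of random policies on countable sets. The use of many alternatives, few of which can harm a given point, is suggested by the specialization of Aronszajn trees in [10].

Fix $0<\varepsilon\le1$ and a regular pair $(M,l)$ with $\aleph_1$ states and countable action sets. Write $X$ as the union of a continuous increasing chain of countable closed sets $X_\alpha$, $\alpha<\omega_1$.

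A *partial policy* $f$ prescribes actions on a set $\operatorname{dom}f$. Let $M_f$ be the restriction that fixes these actions. Its *loss* is $b_f=(s-s_f)/l$, taken to be zero where $l=0$. The loss increases with $f$, and on a closed set $Y$ it depends only on $f|_Y$. Call a stationary policy $\psi\supseteq f$ *$\eta$-optimal for $f$ at $y$* if $w^\psi(y)\ge s_f(y)-\eta l(y)$.

Define a measure on $G\subseteq X$, of mass at most 1, by
$$\lambda_{y,\psi,G}(z)=P^\psi_y\{x_{\tau_G}=z\}\,l(z)/l(y),$$
and let it be zero if $l(y)=0$. Suppose that $b_f$ is finite, $g\supseteq f$, $G\supseteq\operatorname{dom}g\setminus\operatorname{dom}f$, and $\psi$ is $\eta$-optimal for $f$ at $y$. Lemma 3.3, applied in $M_f$, gives
$$(b_g-b_f)(y)\le\eta+\sum_z\lambda_{y,\psi,G}(z)\,(b_g-b_f)(z).\tag{6.1}$$

Each random partial policy below has its domain inside a fixed countable set. The quantities $b_g(y)$ and $m_g(y)$ are then universally measurable in $g$, since they are extrema of Borel functions over sections of a Borel set. The measure in (6.1) does not depend on $g$. So for random $g$, and nonrandom $f$ and $G$ as above, we have the maximum principle
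$$\sup_{y\in X}E(b_g-b_f)(y)=\sup_{y\in G}E(b_g-b_f)(y),\tag{6.2}$$
where an empty supremum is zero. It also holds conditionally on an event.

Write $\|\Delta\|=\sup_yE|\Delta(y)|$. For finite $f$ put $\gamma(f)=\varepsilon-\sup b_f$. By (6.2), this supremum may be taken over $\operatorname{dom}f$.

A random partial policy $\Phi$ is *$\eta$-tame* if, on a possibly enlarged probability space, there are finitely many disjoint events $\Omega_n$ of positive probability and finite partial policies $f_n$ such that $f_n\subseteq\Phi$ on $\Omega_n$, $\gamma(f_n)>0$, and
$$\sum_nP(\Omega_n)>1-\eta,\qquad\sum_n\frac{\|(b_\Phi-b_{f_n})1_{\Omega_n}\|}{\gamma(f_n)}<\eta.\tag{6.3}$$
It is *tame* if this holds for every $\eta>0$. Tameness depends only on the law and has the following properties.

**(T1)** If $\Phi$ is tame, then almost surely $b_\Phi\le\varepsilon$ everywhere. Indeed, Markov's inequality gives $P\{b_\Phi(y)\ge\varepsilon\}\le2\eta$ for every $y$ and $\eta$. So the bound holds almost surely on $\operatorname{dom}\Phi$, and (6.2) extends it to $X$.

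**(T2)** Tameness is preserved by countable mixtures and by changes of measure with bounded density. This is immediate from (6.3).

**(T3)** For tame $\Phi$ and $\eta>0$ there is $t>0$ with the following property. Every $\Phi'\supseteq\Phi$ with nonrandom domain $Y$ and $\sup_{y\in Y}E(b_{\Phi'}-b_\Phi)(y)\le t$ is $\eta$-tame. To see this, keep the same $\Omega_n$ and $f_n$, and use (6.2) on each $\Omega_n$.

We apply (T3) to sequences of tame policies $\Phi_0\subseteq\Phi_1\subseteq\cdots$ in which a bound on $\|b_{\Phi_{k+1}}-b_{\Phi_k}\|$ can be prescribed after $\Phi_k$ is known. Suppose that the union has a nonrandom domain on which its loss equals $\lim b_{\Phi_k}$. If the bounds are chosen small enough, then the union is $2^{-k}$-tame for every $k$, and hence tame.

**LEMMA 6.1.** *Let $Y\subseteq Y'$ be countable closed sets, let $\Phi$ be tame with domain $Y$, and let $\eta>0$. There is a tame $\Phi'\supseteq\Phi$ with domain $Y'$ and $b_{\Phi'}\le b_\Phi+\eta$.*

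**PROOF.** Call $\Psi=\Phi\cup h$ *permissible* if $h$ is a random finite partial policy in $Y'\setminus Y$ and $b_\Psi<\varepsilon$ on $\operatorname{dom}h$.

Every permissible $\Psi$ is tame. By (T2) we may assume that $h$ is nonrandom and $b_\Psi\le\varepsilon-c$ on $\operatorname{dom}h$, for a constant $c\in(0,1]$. Take $f_n$ from (6.3) for $\Phi$. Since $Y$ is closed,
$$\gamma(f_n\cup h)\ge\min\{\gamma(f_n),c\}\ge c\gamma(f_n),$$
and $b_\Psi-b_{f_n\cup h}=b_\Phi-b_{f_n}$ on $Y$. Now (6.2) with $G=Y$ shows that the $f_n\cup h$ satisfy (6.3) for $\Psi$, with the tolerance divided by $c$.

Next fix a permissible $\Psi$, a state $x\in Y'$ and $0<t<1$. We find a permissible $\Psi'\supseteq\Psi$ with $b_{\Psi'}\le b_\Psi+t$ such that, with probability at least $1-t$,
$$x\in\operatorname{dom}\Psi',\qquad m_{\Psi'}(x)\ge s_\Psi(x)-2t\,l(x).\tag{6.4}$$
This step adapts [11] and [6, lemma 4.1]. If $l(x)=0$, add the only action at $x$. Otherwise choose $q\in(0,t]$ so small that $b_\Psi<\varepsilon-q$ on $\operatorname{dom}h$ with probability at least $1-t/2$. By tameness and Markov's inequality, with probability at least $1-t/2$ there is a finite $f\subseteq\Psi$ with
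$$(b_\Psi-b_f)(x)<q^2\gamma(f).$$

Fix an outcome with both properties. Choose a stationary $\chi\supseteq\Psi$ with $s_f(x)-w^\chi(x)<q^2\gamma(f)l(x)$, and put
$$G=\{z:s_f(z)-w^\chi(z)>q\gamma(f)l(z)\}.$$
Then $x\notin G$, and $w^\chi\le l$ on $G$ because $l>0$ there. Applying FS(b) in $M_f$ gives $E^\chi_xl(x_{\tau_G})\le q\,l(x)$. Hence
$$E^\chi_x\sum_{i<\tau_G}r^+(x_i,a_i)\ge w^\chi(x)-q\,l(x)>s_\Psi(x)-2t\,l(x).$$
The resulting strict inequality persists when $\tau_G$ is replaced by the exit time from a sufficiently large finite set $F\subseteq Y'\setminus G$ containing $x$. So $\Psi'=\Psi\cup\chi|_F$ satisfies (6.4).

On $F$ we have $b_{\Psi'}\le b_f+q\gamma(f)<\varepsilon$. By (6.2), $b_{\Psi'}\le b_\Psi+q$ everywhere, and thus $b_{\Psi'}<\varepsilon$ on $\operatorname{dom}h$ too. To make the choice measurable, take the first finite extension with the required properties in a fixed enumeration. Put $\Psi'=\Psi$ if there is none.

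Starting from $\Phi$, repeat this step, treating each $x\in Y'$ infinitely often. Use sufficiently small numbers $t_k$ with $\sum t_k\le\eta$. By the Borel–Cantelli lemma and lemma 3.4, the union $\Phi'$ almost surely has domain $Y'$, and its loss there is the limit of the losses. It is tame by (T3). The bound $b_{\Phi'}\le b_\Phi+\eta$ extends from $Y'$ to $X$ by (6.2). □

Let $\mathbb Q$ be the set of laws $\mu$ of tame policies with nonrandom countable closed domain $Y_\mu$. It contains the law of the empty policy. Put $\nu\le\mu$ if $Y_\nu\supseteq Y_\mu$ and the marginal of $\nu$ on $Y_\mu$ is absolutely continuous with respect to $\mu$. Note that $|\mathbb Q|\le\mathfrak c$.

For a dense, downward closed $D\subseteq\mathbb Q$, a *$D$-mixture* is a countable mixture of members of $D$ with a common domain. By (T2), a law in $\mathbb Q$ that has a $D$-mixture as a marginal is again a $D$-mixture.

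**LEMMA 6.2.** *Let $D$ be dense and downward closed, let $\Phi$ have law $\mu\in\mathbb Q$, and let $t>0$. On an enlarged probability space there is $\Phi'\supseteq\Phi$ whose law is a $D$-mixture and which satisfies $\|b_{\Phi'}-b_\Phi\|\le t$.*

**PROOF.** *Step 1.* We first ignore the estimate. If $\mu(B)>0$, some $\nu\in D$ lies below $\mu(\cdot|B)$. Let $q$ be the density of its marginal with respect to $\mu$. For small $c>0$, multiply $\nu$ by $q^{-1}1_{\{q>c\}}$ and normalize. This gives a member of $D$ with marginal $\mu(\cdot|B')$, where $B'\subseteq B$ and $\mu(B')>0$.

A maximal disjoint family of such sets $B'$ is countable and has full measure. Extend the corresponding laws to a common domain by lemma 6.1, and mix them with weights $\mu(B')$.

*Step 2.* Suppose that $f\subseteq\Phi$ is finite and nonrandom, and put $\theta=\|b_\Phi-b_f\|$. For $\eta>0$ we construct an extension whose law is a $D$-mixture and for which
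$$\|b_{\Phi'}-b_f\|\le\theta+7\eta.\tag{6.5}$$

For each limit ordinal $\alpha$ with $X_\alpha\supseteq Y_\mu$, extend $\Phi$ to $X_\alpha$ by lemma 6.1, and then extend it by step 1. Call the result $\Phi_\alpha$. By tameness and (T1), there is a finite set $F_\alpha$, with $\operatorname{dom}f\subseteq F_\alpha\subseteq\operatorname{dom}\Phi_\alpha$, such that $g_\alpha=\Phi_\alpha|_{F_\alpha}$ satisfies $\|b_{\Phi_\alpha}-b_{g_\alpha}\|\le\eta$. Put
$$\beta_\alpha(y)=E(b_{g_\alpha}-b_f)(y),\qquad H_\alpha=F_\alpha\setminus X_\alpha.$$
Then $\beta_\alpha\le1$ everywhere, and $\beta_\alpha\le\theta+\eta$ on $X_\alpha$.

For every $z\in H_\alpha$ choose $\psi_z$ that is $\eta$-optimal for $f$ at $z$. There is $\rho(\alpha)<\alpha$ such that each of the finitely many measures $\lambda_{z,\psi_z,X_\alpha}$ has mass at most $\eta$ outside $X_{\rho(\alpha)}$. By Fodor's lemma, $\rho(\alpha)$ takes one value $\rho$ on an unbounded set. Choose $\alpha_1<\dots<\alpha_J$ in this set, with $J\ge1/\eta$ and $F_{\alpha_i}\subseteq X_{\alpha_{i+1}}$. Write $\beta_i,H_i$ for $\beta_{\alpha_i},H_{\alpha_i}$. The sets $H_i$ are disjoint, and
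$$\beta_i\le\theta+3\eta\quad\text{on }H_j\text{ for }j\ne i.$$
For $j<i$ this holds because $H_j\subseteq X_{\alpha_i}$. For $j>i$ it follows from (6.1) with $G=X_{\alpha_j}$, since $X_\rho\subseteq X_{\alpha_i}$.

Now fix any $y\in X$ and a policy $\psi$ that is $\eta$-optimal for $f$ at $y$. Put $H=\bigcup H_i$ and $p_i=\lambda_{y,\psi,H}(H_i)$, so that $\sum p_i\le1$. Apply (6.1) with $G=H\cup X_{\alpha_i}$. The corresponding measure gives $H_i$ mass at most $p_i$, so
$$\beta_i(y)\le\theta+4\eta+p_i.$$
Extend the policies $\Phi_{\alpha_i}$ to a common domain, at an additional loss of at most $\eta$, and choose one of them uniformly at random. The result satisfies $\|b_{\Phi'}-b_f\|\le\theta+6\eta+1/J$, which gives (6.5).

*Step 3.* Take $\Omega_n$ and $f_n$ from (6.3) for $\Phi$. Apply step 2 conditionally on each $\Omega_n$ with $f=f_n$, and on the remaining event with $f=\emptyset$. Extend to a common domain at an additional loss of at most $\eta$, and recombine. Since $b_\Phi\ge b_{f_n}$ on $\Omega_n$, inequalities (6.3) and (6.5) give $\|b_{\Phi'}-b_\Phi\|\le10\eta$. Take $\eta=t/10$. □

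**LEMMA 6.3.** *The forcing $\mathbb Q$ is proper and $\omega^\omega$-bounding. It adds a stationary policy $\phi$ with $w^\phi\ge s-\varepsilon l$.*

**PROOF.** Let $N$ be a countable elementary submodel of a sufficiently large $H(\Theta)$, containing the data above and a condition $\mu$. List the dense, downward closed subsets of $\mathbb Q$ in $N$ as $D_0,D_1,\dots$. It suffices to find $\nu^*\le\mu$ below which, for every $k$, a finite subset of $D_k\cap N$ is predense. Such a condition is $N$-generic, and it allows only finitely many values for each name for an integer in $N$.

Apply lemma 6.2 repeatedly inside $N$, with sufficiently small rational bounds. We obtain laws
$$\mu_k=\sum_np_{kn}\nu_{kn},\qquad\nu_{kn}\in D_k\cap N,\quad p_{kn}>0,$$
each having the preceding laws, and $\mu$, as marginals. Their domains are closed, so the loss of their projective limit $\nu$ at any point of its domain is the eventual value of their losses. By (T3), $\nu\in\mathbb Q$.

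Choose $n_k$ with $\sum_{n>n_k}p_{kn}<2^{-k-2}$, and put $B_{kn}=\{d\nu_{kn}/d\mu_k>0\}$. The event $\bigcap_k\bigcup_{n\le n_k}B_{kn}$ has positive $\nu$-measure. Let $\nu^*$ be $\nu$ conditioned on it. For each $k$, any condition below $\nu^*$ gives positive mass to some $B_{kn}$ with $n\le n_k$. Conditioning on this set produces a condition below $\nu_{kn}$, as required.

For every $x$, the conditions that prescribe one action at $x$ almost surely are dense, by lemma 6.1 and (T2). A generic filter therefore determines a stationary policy $\phi$. By (T1) and inner regularity, densely many conditions $\mu$ have $x\in Y_\mu$ and are carried by a compact set $K$ of policies on $Y_\mu$, all satisfying $w\ge s-\varepsilon l$ there.

Such a condition forces every finite part of $\phi|_{Y_\mu}$ to extend to a member of $K$. So it forces $\phi|_{Y_\mu}$ to lie in $K$, as interpreted in the extension. The assertion that all members of $K$ satisfy the inequality is $\Pi^1_1$, and hence remains true. □

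**THE PROOF OF THEOREM 2.5(b).** We use the following theorems of Shelah; see [1]. A countable support iteration of proper $\omega^\omega$-bounding forcings is proper and $\omega^\omega$-bounding. Under the continuum hypothesis, such an iteration of length $\omega_2$, with iterands of size at most $\aleph_1$, has the $\aleph_2$-chain condition. The continuum hypothesis holds at its intermediate stages, and every subset of $\omega_1$ in the final extension appears at one of them.

Start from the generalized continuum hypothesis and iterate the forcings $\mathbb Q$ in this way. A regular pair with $\aleph_1$ states and countable action sets is coded by a subset of $\omega_1$. By the usual bookkeeping we can treat every such pair that appears, with every rational $\varepsilon\in(0,1]$. In the final extension, cardinals are preserved, $\mathfrak d=\aleph_1$ and $\mathfrak c\le\aleph_2$.

Consider any model with $\aleph_1$ states in this extension. Lemmas 3.2 and 4.1 reduce assertion FS(a), with arbitrarily small error, to a regular pair with countable action sets. If its state space is countable, theorem FS applies. Otherwise a copy of the pair appears at an intermediate stage.

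Each state lies in a countable closed set. Hence the statement $s(x)>q$ is $\Sigma^1_1$, and condition 1.1 at $x$ is $\Pi^1_1$. The function $s$ and regularity are therefore absolute between the stages. Lemma 6.3 was thus applied to the pair, and the inequalities it provides persist.

So $\kappa^*>\aleph_1$, and corollary 2.3 gives $\kappa^*=\operatorname{cof}(\mathcal M)=\aleph_2$. □

## REFERENCES

1. Abraham, U., Proper forcing, in: Handbook of Set Theory, Springer, 2010, 333–394.
2. Bertsekas, D.P. and Shreve, S.E., Existence of optimal stationary policies in deterministic optimal control, J. Math. Anal. Appl. 69 (1979), 607–620.
3. Blackwell, D. and Ramakrishnan, S., Stationary plans need not be uniformly adequate for leavable, Borel gambling problems, Proc. Amer. Math. Soc. 102 (1988), 1024–1027.
4. Blass, A., Combinatorial cardinal characteristics of the continuum, in: Handbook of Set Theory, Springer, 2010, 395–489.
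5. van Dawen, R., Pointwise and uniformly good stationary strategies for dynamic programming models, Math. Oper. Res. 11 (1986), 521–535.
6. Fainberg, E.A. and Sonin, I.M., Stationary and Markov policies in countable state dynamic programming, in: Probability Theory and Mathematical Statistics (Tbilisi, 1982), Lecture Notes in Math. 1021, Springer, 1983, 111–129.
7. Feinberg, E.A., Total reward criteria, in: Handbook of Markov Decision Processes, Kluwer, 2002, ch. 6.
8. Fremlin, D.H., The partially ordered sets of measure theory and Tukey's ordering, Note Mat. 11 (1991), 177–214.
9. Hurewicz, W., Über eine Verallgemeinerung des Borelschen Theorems, Math. Z. 24 (1926), 401–421.
10. Mildenberger, H. and Shelah, S., Specialising Aronszajn trees by countable approximations, Arch. Math. Logic 42 (2003), 627–647.
11. Ornstein, D., On the existence of stationary optimal strategies, Proc. Amer. Math. Soc. 20 (1969), 563–569.
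12. Schäl, M. and Sudderth, W., Stationary policies and Markov policies in Borel dynamic programming, Probab. Theory Related Fields 74 (1987), 91–111.
13. van der Wal, J., On stationary strategies in countable state total reward Markov decision processes, Math. Oper. Res. 9 (1984), 290–300.
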